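# Equilibrium Asset Prices with Intertemporal Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine equilibrium asset prices for finitely many agents with Hindy–Huang–Kreps preferences in the limit of short memory. Information is Brownian. The aggregate endowment and the agents' utility weights are Malliavin differentiable Itô processes with bounded coefficients, bounded above and away from zero. Memory kernels are continuously differentiable, decay exponentially, and may differ across agents.

As memory shrinks, allocations and state prices converge along subsequences to a time–additive equilibrium. The market price of risk, however, need not converge to that of the consumption–based CAPM. Away from the two ends of the horizon, we identify its limit, and the limit of the singular part of interest, through a deterministic least squares problem. Under common beliefs, the limiting risk premium on the aggregate endowment is *one half* of the classical premium plus the singular interest, whatever the kernels.

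Identical kernels and exponential kernels are solved in closed form. For all sufficiently short memories, no equilibrium has a short rate if agents with the same kernel disagree, or if agents with common beliefs share a risky endowment and have different exponential kernels.

*Key words and phrases.* Hindy–Huang–Kreps preferences, general equilibrium, consumption–based CAPM, market price of risk, local time, singular perturbation

# Introduction

The basic formula of continuous–time asset pricing is due to Breeden (1979); see also Duffie and Zame (1989). If agents have time–additive utilities and common beliefs, the market price of risk is

$$\bar\theta=\sigma/\tau ,$$

where $\sigma$ is the volatility of the aggregate endowment rate $e$ and $\tau$ is aggregate risk tolerance.

Hindy, Huang, and Kreps (1992) object that time–additive utilities do not treat consumption at nearby dates as close substitutes. They propose to derive felicity from a weighted average of past consumption. When this average extends over a short period of length $\varepsilon$, one may expect the objection to matter little for asset prices. We show that it changes the market price of risk by an amount that does not vanish with $\varepsilon$, and we compute this amount.

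The individual's problem under such 'HHK–preferences' is analyzed by Hindy and Huang (1993) and, without Markov assumptions, by Bank and Riedel (2001a). Both papers take a short rate as given. With exponential memory and geometric Brownian prices, they find that demand is singular. Singular demand cannot absorb an endowment that arrives at a rate, so the question is which prices clear the market.

Hindy and Huang (1992) show that the price functionals which are continuous in their topologies are given by Itô processes when information is Brownian. Bank and Riedel (2001b) prove that equilibria exist. They observe that the equilibrium price, being a maximum of marginal utilities, carries a local time term which takes it out of this class in general. Martins-da-Rocha and Riedel (2006, 2010) extend the existence theory and describe the appropriate price space. These results are qualitative. To our knowledge, neither the market price of risk nor the size of the local time term has been determined for an economy of heterogeneous HHK–agents.

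We first write the equilibrium state price as

$$d\psi=-\psi\,(r\,dt+\theta\cdot dB-dS),$$

where $S$ is nondecreasing and singular. The money market account grows like $\exp(\int r\,dt-S)$, so there is a short rate exactly when $S\equiv0$. We call $S$ the *singular interest*.

Our main result, Theorem 3.2, gives the limits of $\theta$ and $S$ as $\varepsilon\downarrow0$. It holds under the boundedness and smoothness conditions of Section 1, on compact subintervals of $(0,T)$, and along any sequence for which the agents' welfare weights converge. The agents may differ in felicity, beliefs and memory kernel, and no Markov structure is needed. Under common beliefs, the result takes the form

$$\theta\to\alpha\,\bar\theta,\qquad dS\to\Big(\alpha-\frac12\Big)\frac{|\sigma|^2}{e\,\tau}\,dt,\qquad \alpha\ge\frac12 .$$

Thus, with a risky endowment, either half of Breeden's risk premium is lost or the short rate is. For a common kernel of any shape, $\alpha=1/2$. For exponential kernels with rates $\beta_i/\varepsilon$ and individual risk tolerances $\tau_i$,

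$$\alpha=\frac1{1+\rho},\qquad \rho=\frac{\sum_i\tau_i/\beta_i}{\big(\sum_i\tau_i\,\sum_i\tau_i/\beta_i^2\big)^{1/2}} .$$

The state prices themselves do converge to the classical ones. The difference is absorbed by the money market account, which becomes a risky asset in the limit.

For a single agent, the factor $1/2$ follows from a short calculation. It resembles the time–aggregation bias of Breeden, Gibbons, and Litzenberger (1989); see also Heaton (1995) on local substitution in representative agent models. With several agents, the allocation solves a path–dependent control problem whose nonnegativity constraints may bind for every $\varepsilon$. Singular interest also occurs in Karatzas, Lehoczky, and Shreve (1991), but there it is caused by finite marginal utility at zero, which we exclude.

The proof has two parts. We construct an approximate equilibrium on the time scale $\varepsilon$ and compare it with the true one by monotonicity, much as one uses correctors in homogenization (cf. Evans (1989)). This determines $\theta$. We then recover $S$ from a stochastic version of the conservation of the Hamiltonian, without having to locate the times at which the agents consume.

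The paper is organized as follows. Section 1 describes the economy. Section 2 treats equilibria for fixed memory. Section 3 states and proves the limit theorem, and Section 4 contains the explicit solutions.

# 1 Formulation of the Equilibrium Problem

Let $B$ be the canonical $d$–dimensional Brownian motion on $[0,T]$, with its augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t\triangleq\mathbb E[\,\cdot\,|\mathcal F_t]$. We call an Itô process *regular* if its drift and volatility are bounded and its values lie in a compact subset of $(0,\infty)$.

A consumption plan is a nondecreasing, rightcontinuous, adapted process $C$ with $C_{0-}=0$ and $\mathbb EC_T<\infty$. Absolutely continuous plans are identified with their rates. For a memory length $\varepsilon\in(0,1]$, agent $i\in\{1,\dots,n\}$ has utility

$$V_i(C)\triangleq\mathbb E\int_0^T\xi^i_t\,u_i(Y^i_t(C))\,dt,\qquad Y^i_t(C)\triangleq\eta_i(t/\varepsilon)+\int_{[0,t]}k_i^\varepsilon(t-s)\,dC_s, \tag{1}$$

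where $k_i^\varepsilon(t)\triangleq\varepsilon^{-1}k_i(t/\varepsilon)$. The weight $\xi^i$ accounts for discounting, beliefs and taste shocks.

**Assumption 1** *The endowment rates $e^i$ are bounded and bounded away from zero. Their sum $e$ and the weights $\xi^i$ are regular.*

We denote the volatility of $e$ by $\sigma$ and that of $\log\xi^i$ by $\zeta_i$. We speak of *common beliefs* if all $\zeta_i$ vanish.

**Assumption 2** *(i) $u_i\in C^3(0,\infty)$, $u_i'>0>u_i''$, and $u_i'(0+)=\infty$.*

*(ii) The functions $k_i\ge0$ and $\eta_i>0$ belong to $C^1[0,\infty)$. Together with their derivatives, they are $O(e^{-\gamma t})$ for some $\gamma>0$. Moreover $\int_0^\infty k_i=1$, and $\int_0^tk_i>0$ for every $t>0$.*

**Assumption 3** *The processes $e$ and $\xi^i$ belong to $\mathbb L^{1,2}\triangleq L^2([0,T];\mathbb D^{1,2})$, where $\mathbb D^{1,2}$ is the domain of the Malliavin derivative $D$.*

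These assumptions are in force throughout.

**Remark 1.1** *The conditions on $e$ and $\xi^i$ hold, for instance, for smooth functions of a diffusion with bounded Lipschitz coefficients, provided the functions have bounded derivatives and values in a compact subset of $(0,\infty)$. Unbounded data such as geometric Brownian motion are not covered. Assumption 3 is used only in the proof of Theorem 2.3.*

An *equilibrium* consists of a bounded, nonnegative, adapted RCLL process $\psi$ and plans $C^i$ with $\sum_idC^i=e\,dt$, such that each $C^i$ maximizes $V_i$ subject to $\mathbb E\int\psi\,dC\le\mathbb E\int\psi e^i\,dt$. Market clearing forces the plans to have rates $c^i\ge0$ with $\sum_ic^i=e$. Any such family of rates is called *feasible*.

**Convention** *Processes are progressively measurable unless stated otherwise. The symbols $L^p$, $\|\cdot\|_p$, 'a.e.' and $\mathbb E\int$ without a differential refer to $\mathbb P\otimes dt$. We put $\Lambda_i(t)\triangleq\int_t^\infty k_i$.*

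Two bounds will be used repeatedly. For fixed $\varepsilon$, all feasible allocations keep $Y^i$ in one compact subset of $(0,\infty)$. Rates with values in a compact subset of $(0,\infty)$ do so uniformly in $\varepsilon$.

# 2 Existence and Structure of Equilibria

In this section $\varepsilon$ is fixed. Consider the operators

$$\mathcal K_ih(t)\triangleq\int_0^tk_i^\varepsilon(t-s)h_s\,ds,\qquad \mathcal K_i^*h(t)\triangleq\mathbb E_t\int_t^Tk_i^\varepsilon(w-t)h_w\,dw .$$

They are adjoint to each other. On $L^p$, $1\le p<\infty$, they are contractions which converge strongly to the identity as $\varepsilon\downarrow0$.

**Lemma 2.1** *Let $h\in L^2$ have the martingale representation $h_w=\mathbb Eh_w+\int_0^w\nu(s,w)\cdot dB_s$. Then $d\mathcal K_i^*h=-R_i[h]\,dt+Z_i[h]\cdot dB$, where*

$$R_i[h]_t=k_i^\varepsilon(0)h_t+\mathbb E_t\int_t^T(k_i^\varepsilon)'(w-t)h_w\,dw,\qquad Z_i[h]_t=\int_t^Tk_i^\varepsilon(w-t)\nu(t,w)\,dw. \tag{2}$$

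*For $t_1<t_2$, and with constants independent of $\varepsilon$,*

$$\|Z_i[h]\|_2^2\le\frac{\text{const.}}\varepsilon\|h\|_2^2,\qquad \mathbb E\Big|\int_{t_1}^{t_2}Z_i[h]\cdot dB\Big|\le\frac{\text{const.}}\varepsilon\,\mathbb E\int_{t_1}^Te^{-\gamma(w-t_2)^+/\varepsilon}|h_w|\,dw. \tag{3}$$

Proof: Differentiating $\int_t^Tk_i^\varepsilon(w-t)h_w\,dw$ pathwise in $t$ shows that $\mathcal K_i^*h(t)=\mathbb E_t\int_t^TR_i[h]_s\,ds$. Inserting the representation of $h$ into $\int_0^TR_i[h]\,ds$ and using the stochastic Fubini theorem gives the formula for $Z_i[h]$.

The first estimate follows from the Cauchy–Schwarz inequality and Itô's isometry. For the second, write the stochastic integral as $\mathcal K_i^*h(t_2)-\mathcal K_i^*h(t_1)+\int_{t_1}^{t_2}R_i[h]\,dt$ and bound each term using Assumption 2 (ii). □

## 2.1 First Order Conditions

For welfare weights $\lambda$ in the unit simplex and a feasible allocation $(c^i)$, put

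$$Y^i\triangleq Y^i(c^i),\qquad m^i\triangleq\lambda_i\xi^iu_i'(Y^i),\qquad G^i\triangleq\mathcal K_i^*m^i .$$

Then $G^i$ is the gradient of $\lambda_iV_i$ at $c^i$. It is bounded, continuous, and strictly positive on $[0,T)$. By concavity, the allocation maximizes $\sum_i\lambda_iV_i$ if and only if

$$c^i(\psi-G^i)=0\ \text{ a.e. for all } i,\qquad\text{where }\psi=\max_jG^j. \tag{4}$$

Suppose that a second, primed family satisfies (4), possibly for different $\lambda$, $\xi^i$ and $e$. Since $\sum_iG^ic^i=\psi e$ and $\sum_iG^ic'^i\le\psi e'$, and symmetrically, we have

$$\sum_i\mathbb E\int(m^i-m'^i)(Y^i-Y'^i)=\sum_i\mathbb E\int(G^i-G'^i)(c^i-c'^i)\ge\mathbb E\int(\psi-\psi')(e-e'). \tag{5}$$

Apart from the uniform bound on the weights, the next result is in substance due to Bank and Riedel (2001b). We give a proof for the present setting.

**Proposition 2.2** *An equilibrium exists. After normalization of the price, every equilibrium satisfies (4) on $[0,T)$ for some weights $\lambda$. These weights are bounded away from zero, uniformly over all $\varepsilon$ and all equilibria.*

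Proof:

1. For existence we use the method of Negishi (1960). The feasible set is convex and weakly compact in $L^2$, so (4) has a solution for each $\lambda$. Applying (5) to two weight vectors gives
$$\sum_i\lambda_i\|Y^i-Y'^i\|_2^2\le\text{const.}\,|\lambda-\lambda'|.$$
Hence $Y^i$ is unique and continuous in $\lambda$ where $\lambda_i>0$, while $m^i\to0$ uniformly as $\lambda_i\to0$. It follows that
$$F_i(\lambda)\triangleq\mathbb E\int\psi(c^i-e^i)=\mathbb E\int m^i\big(Y^i-\eta_i(\cdot/\varepsilon)\big)-\mathbb E\int\psi e^i$$
is well defined and continuous. Moreover $\sum_iF_i=0$, and $F_i<0$ if $\lambda_i=0$.

   By Brouwer's theorem, the map $\lambda_i\mapsto(\lambda_i+F_i^-)/(1+\sum_jF_j^-)$ has a fixed point. There $F=0$, since otherwise every $F_i$ would be negative. In particular all $\lambda_i$ are positive. The plans are then optimal, because $\lambda_i(V_i(C)-V_i(c^i))\le\mathbb E\int\psi\,(dC-c^i\,dt)$ by concavity and (4).

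2. Conversely, consider an equilibrium. We argue as in the Kuhn–Tucker theorem of Bank and Riedel (2001a). By non–satiation, $w_i\triangleq\mathbb E\int\psi e^i>0$. Let $g^i\triangleq\mathcal K_i^*(\xi^iu_i'(Y^i))$. Differentiating $V_i$ along segments shows that $c^i$ maximizes $\mathbb E\int g^ic$ over all bounded affordable rates $c$.

   Put $\lambda_i\triangleq w_i/\mathbb E\int g^ic^i$. Testing with multiples of indicators gives $\lambda_ig^i\le\psi$ a.e. The budget constraint then forces $c^i(\psi-\lambda_ig^i)=0$ a.e. and $\mathbb E\int\psi c^i=w_i$. As $e>0$ and $\psi$ is rightcontinuous, (4) follows. We rescale $\psi$ so that $\sum_i\lambda_i=1$.

3. By concavity, $\lambda_i(V_i(e^i/2)-V_i(c^i))\le-w_i/2$. Thus $w_i\le\text{const.}\,\lambda_i$, uniformly in $\varepsilon$. On the other hand, $w_i\ge\mathbb E\int G^je^i$ for an agent $j$ with $\lambda_j\ge1/n$. This quantity is bounded away from zero, because $Y^j$ is bounded above uniformly in $\varepsilon$. □

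## 2.2 The Singular Part of Interest

Fix an equilibrium and write $R^i\triangleq R_i[m^i]$ and $Z^i\triangleq Z_i[m^i]$.

**Theorem 2.3** *On $[0,T)$, the equilibrium price has a unique decomposition*

$$d\psi=-\psi\,(r\,dt+\theta\cdot dB-dS), \tag{6}$$

*where $S$ is continuous, nondecreasing and singular, with $S_0=0$. Furthermore,*

$$r\psi=R^i\quad\text{and}\quad\theta\psi=-Z^i\qquad\text{a.e. on }\{G^i=\psi\}. \tag{7}$$

Marginal utilities may be tied on sets of positive measure, so it is not obvious that their local times are singular. Two technical lemmata settle this point.

**Lemma 2.4** *The processes $R^i$ are bounded and belong to $\mathbb L^{1,2}$.*

Proof: Let $B'$ be an independent copy of $B$. For a process $X$, let $X^a$ be the same functional evaluated at $B\cos a+B'\sin a$. In terms of the chaos expansion $X=\sum_jX_j$,
$$\|X-X^a\|_2^2=2\sum_j(1-\cos^ja)\|X_j\|_2^2.$$
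Hence $X\in\mathbb L^{1,2}$ if and only if $\|X-X^a\|_2=O(a)$ as $a\downarrow0$.

Both driving processes are Brownian motions in the filtration of $(B,B')$. So the equilibrium and its copy both satisfy (4) in that filtration, and (5) applies. On the compact range of $Y^i$, $-u_i''$ is bounded above and away from zero. Also $\|\psi-\psi^a\|_2\le\sum_i\|m^i-m^{i,a}\|_2$. Young's inequality therefore turns (5) into
$$\sum_i\|Y^i-Y^{i,a}\|_2\le\text{const.}\Big(\|e-e^a\|_2+\sum_i\|\xi^i-\xi^{i,a}\|_2\Big)=O(a).$$
Thus $m^i\in\mathbb L^{1,2}$. Since $m^i$ is bounded and conditional expectations are contractions on $\mathbb D^{1,2}$, the claim follows from (2). □

**Lemma 2.5** *If $h\in\mathbb L^{1,2}$ is bounded, then the local time at zero of $X_t\triangleq\mathbb E_t\int_t^Th_w\,dw$ is almost surely singular.*

Proof: We use two facts about $F\in\mathbb D^{1,2}$. First, $DF=0$ a.s. on $\{F=0\}$ (Nualart (2006), Proposition 1.3.16). Second, $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|DF\|_{L^2(dt)}$ (Pisier (1986), Theorem 2.2). Comparing $F$ with an independent copy, we deduce
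$$\mathbb P[F=0]\;\mathbb E|F|\le3\,\mathbb E\|DF\|_{L^2(dt)}. \tag{8}$$

Let $\mathcal Z\triangleq\{X=0\}$ and $\varsigma_t\triangleq T\wedge\inf\{w>t\mid\int_t^w1_{\mathcal Z}>0\}$. For almost every $s$, the process $D_sX_t=\mathbb E_t\int_t^TD_sh_w\,dw$, $t\ge s$, has a continuous version. By the first fact it vanishes a.e. on $\mathcal Z$, and hence at $\varsigma_t$. Optional sampling gives $D_sX_t=\mathbb E_t\int_t^{\varsigma_t}D_sh_w\,dw$. With $\Gamma_s\triangleq\int_0^T|D_sh_w|^2dw$, we obtain
$$|D_sX_t|^2\le1_{\mathcal Z^c}(t)\;\mathbb E_t[\varsigma_t-t]\;\mathbb E_t[\Gamma_s].$$

Now apply (8), conditionally on $\mathcal F_t$, to $X_{t+\delta}$ as a functional of the Brownian increments on $[t,t+\delta]$. Integrating over $t\le T-\delta$ and using the Cauchy–Schwarz inequality, we find
$$\frac1\delta\,\mathbb E\int1_{\mathcal Z}(t)\,\mathbb P[X_{t+\delta}=0|\mathcal F_t]\;\mathbb E_t|X_{t+\delta}|\,dt\le3\sqrt{I_1I_2},$$
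where
$$I_1\triangleq\frac1\delta\mathbb E\int1_{\mathcal Z}(t)(\varsigma_{t+\delta}-t-\delta)\,dt,\qquad I_2\triangleq\frac1\delta\mathbb E\int1_{\mathcal Z}(t)1_{\mathcal Z^c}(t+\delta)\int_t^{t+\delta}\Gamma_s\,ds\,dt .$$

The integrand of $I_1$ vanishes unless $t+\delta$ lies in a maximal interval $[a,b]$ on which $\mathcal Z$ has measure zero. It is then at most $b-a$, and up to a null set we must have $t\in[a-\delta,a]$. Summing over these intervals gives $I_1\le T$. By Fubini's theorem, Lebesgue's density theorem and dominated convergence, $I_2\to0$ as $\delta\downarrow0$.

On $\mathcal Z$, $\mathbb P[X_{t+\delta}=0|\mathcal F_t]$ tends to one in measure. Consequently $\delta^{-1}\mathbb E_t|X_{t+\delta}|\to0$ in measure on $\mathcal Z$.

Let $\ell$ be the density of the absolutely continuous part of the local time. By Tanaka's formula, on $\mathcal Z$,
$$\mathbb E_t|X_{t+\delta}|\ge\mathbb E_t\int_t^{t+\delta}\big(\tfrac12\ell_s-1_{\{X_s>0\}}h_s\big)\,ds.$$
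After division by $\delta$, the right side converges in $L^1$ to $\ell/2$ on $\mathcal Z$. So $\ell=0$ a.e. on $\mathcal Z$, and $\mathcal Z$ carries the local time. □

**Proof of Theorem 2.3** On $[0,T)$, $\psi=\max_jG^j$ is a strictly positive continuous semimartingale. It thus has a unique decomposition (6) with $S$ singular and of locally finite variation.

Put $W\triangleq\psi-G^i\ge0$. Its local time at zero satisfies
$$1_{\{W=0\}}dW=\tfrac12dL(W),\qquad L_t(W)=\lim_{\delta\downarrow0}\frac1\delta\int_0^t1_{\{0<W<\delta\}}\,d\langle W\rangle;$$
see Revuz and Yor (1999), Section VI.1. At each time, $W$ equals one of the processes $G^j-G^i$, and the volatilities of two continuous semimartingales agree a.e. where the processes agree. Hence $dL(W)\le\sum_jdL(G^j-G^i)$, which is singular by Lemmata 2.4 and 2.5. Therefore
$$1_{\{G^i=\psi\}}\big((R^i-r\psi)\,dt-(Z^i+\theta\psi)\cdot dB+\psi\,dS\big)$$
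is a nonnegative singular measure. This gives (7). As the sets $\{G^i=\psi\}$ cover $[0,T)$, it also shows that $S$ is nondecreasing. □

# 3 Equilibria with Short Memory

We first recall the time–additive economy, with utilities $\mathbb E\int\xi^iu_i(c^i)$. For strictly positive weights $\lambda$, its efficient allocation and supporting price are determined by

$$\lambda_i\xi^iu_i'(\bar c^i)=\bar\psi,\qquad\sum_i\bar c^i=e .$$

By the implicit function theorem, $\bar c^i$ and $\bar\psi$ are $C^2$ functions of $(\lambda_1\xi^1,\dots,\lambda_n\xi^n,e)$, so they are regular. Write $d\bar\psi=-\bar\psi(\bar r\,dt+\bar\theta\cdot dB)$. Let $v_i$ be the volatility of $\bar c^i$, and put $\tau_i\triangleq-u_i'(\bar c^i)/u_i''(\bar c^i)$ and $\tau\triangleq\sum_i\tau_i$. Itô's formula gives

$$v_i=\tau_i(\bar\theta+\zeta_i),\qquad\sum_iv_i=\sigma,\qquad\bar\theta=\frac{\sigma-\sum_i\tau_i\zeta_i}{\tau}. \tag{9}$$

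## 3.1 Some Heuristics

Follow a Brownian shock over a period of order $\varepsilon$. The shock raises the level at which agent $i$ should be satisfied by $v_i$. If he simply raises his consumption rate by $v_i$, then after a time $\varepsilon w$ his satisfaction still falls short by $\Lambda_i(w)v_i$. Temporary transfers $x_i$ with $\sum_ix_i=0$ change his deviation from the target into $-\Lambda_iv_i+k_i*x_i$. The welfare loss is quadratic in these deviations, with weights $1/\tau_i$.

This suggests the following deterministic problem. Let $\mathcal U$ be the closure in $L^2(\mathbb R_+;\mathbb R^d)^n$ of the set of all $(k_i*x_i)_i$, where the $x_i$ are bounded, have compact support, and sum to zero. Given numbers $\tau_i>0$ and vectors $v_i\in\mathbb R^d$,

$$\text{minimize }\ \sum_i\frac1{\tau_i}\int_0^\infty|y_i(w)|^2\,dw\quad\text{over}\quad y\in-(\Lambda_iv_i)_i+\mathcal U. \tag{10}$$

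**Lemma 3.1** *(i) Problem (10) has a unique solution $y$, which is linear in $(v_i)$ and continuous in $(\tau_i,v_i)_i$. An admissible $y$ is the solution if and only if*

$$Q(s)\triangleq\frac1{\tau_i}\int_0^\infty k_i(w)\,y_i(s+w)\,dw\qquad(s\ge0) \tag{11}$$

*does not depend on $i$.*

*(ii) Define*

$$q\triangleq Q(0),\qquad\kappa\triangleq\frac12\sum_i\frac{|v_i|^2}{\tau_i}+q\cdot\sum_iv_i. \tag{12}$$

*Then $\kappa\ge0$. For given $(\tau_i)$ and given $\sum_iv_i$, there is at most one $(v_i)$ with $\kappa=0$.*

Proof: The solution is an orthogonal projection for an inner product that depends continuously on $(\tau_i)$. By Fubini's theorem, orthogonality to $\mathcal U$ means that the continuous functions in (11) coincide. This proves (i).

The space $\mathcal U$ is invariant under delays. Delaying the $\mathcal U$–component of $y$ by $\delta$ gives an admissible $y^\delta$ with $y^\delta_i=-\Lambda_iv_i$ on $[0,\delta)$ and
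$$y_i^\delta(w+\delta)=y_i(w)+\big(\Lambda_i(w)-\Lambda_i(w+\delta)\big)v_i\qquad(w\ge0).$$
The objective changes by $2\kappa\delta+o(\delta)$, so $\kappa\ge0$.

Thus $\kappa$ is a nonnegative quadratic form in $(v_i)$, and its zeros form a linear space. By (12), this space meets $\{\sum_iv_i=0\}$ only at the origin. □

## 3.2 The Limit Theorem

Evaluated at the time–additive risk tolerances and volatilities, $q$ and $\kappa$ become bounded processes. By Proposition 2.2, every sequence of equilibria has a subsequence along which the weights converge to a strictly positive limit.

**Theorem 3.2** *Under Assumptions 1–3, consider equilibria along a sequence $\varepsilon\downarrow0$ whose weights $\lambda^\varepsilon$ converge to $\lambda$. Then the pair $(\bar\psi,\bar c)$ associated with $\lambda$ is an equilibrium of the time–additive economy, and $c^i\to\bar c^i$ weakly in $L^2$. For $0<t_1<t_2<T$, the following limits hold in probability:*

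*(i)* $\displaystyle\sup_{t_1\le t\le t_2}\Big(|\psi_t-\bar\psi_t|+\sum_i|Y^i_t-\bar c^i_t|\Big)\to0$,

*(ii)* $\displaystyle\int_{t_1}^{t_2}|\theta_t-(\bar\theta_t+q_t)|^2\,dt\to0$,

*(iii)* $\displaystyle\sup_{t_1\le t\le t_2}\Big|S_t-S_{t_1}-\int_{t_1}^t\frac{\kappa_s}{e_s}\,ds\Big|\to0$.

We prepare the proof by three lemmata. Until the end of the proof, all time–additive quantities, including $y$, $Q$, $q$ and $\kappa$, are computed with $\lambda^\varepsilon$ in place of $\lambda$. These quantities, and the Itô coefficients of $\bar\psi$ and $\bar c^i$, converge uniformly to their counterparts for $\lambda$. So it suffices to prove the limits in this form.

For a feasible allocation $\hat c$, put $\hat Y^i\triangleq Y^i(\hat c^i)$ and $\hat m^i\triangleq\lambda_i^\varepsilon\xi^iu_i'(\hat Y^i)$. By (4),

$$\sum_iG^i(\hat c^i-c^i)\le0,\qquad\sum_i(\hat c^i-c^i)=0. \tag{13}$$

Let $\Phi(x)\triangleq|x|\wedge x^2$, and note that $\Phi(x+x')\le4\Phi(x)+4\Phi(x')$. Fix $c_->0$ such that $\bar c^i\ge2c_-$ for all $i$ and $\varepsilon$. If $\hat c^i\ge c_-$, then

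$$|\hat Y^i-Y^i|^2+\Phi(m^i-\hat m^i)\le\text{const.}\,(m^i-\hat m^i)(\hat Y^i-Y^i), \tag{14}$$

with a constant independent of $\varepsilon$ and $\hat c$. To see this, let $y_->0$ be a uniform lower bound for $\hat Y^i$, and recall that $Y^i$ and $\hat Y^i$ are uniformly bounded above. Where $Y^i\ge y_-/2$, the two differences are comparable. Elsewhere, both are positive and bounded away from zero.

**Lemma 3.3** *We have $\|m^i-\bar\psi\|_1\to0$, and $c^i-\bar c^i\to0$ weakly in $L^2$.*

Proof: Take $\hat c=\bar c$. Then $\hat m^i-\bar\psi$ and $\mathcal K_i^*\hat m^i-\bar\psi$ tend to zero in $L^2$. By (13),
$$\sum_i\mathbb E\int(m^i-\hat m^i)(\hat Y^i-Y^i)\le\sum_i\mathbb E\int(\bar\psi-\mathcal K_i^*\hat m^i)(\bar c^i-c^i)\to0 .$$
Now (14) gives the first claim, and also $\|Y^i-\hat Y^i\|_2\to0$. For $g\in L^2$, it follows that
$$\mathbb E\int g(c^i-\bar c^i)=\mathbb E\int(g-\mathcal K_i^*g)(c^i-\bar c^i)+\mathbb E\int g(Y^i-\hat Y^i)\to0. \qquad\square$$

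The next lemma identifies the fluctuations of $m^i$, which are of order $\sqrt\varepsilon$. For a process $F$ with values in $L^2(\mathbb R_+;\mathbb R^d)$, define
$$\mathcal I[F]_t\triangleq\int_0^tF_s\Big(\frac{t-s}\varepsilon\Big)\cdot dB_s .$$
By Itô's isometry,

$$\|\mathcal I[F]\|_2^2\le\varepsilon\,\mathbb E\int_0^T\|F_s\|^2_{L^2(\mathbb R_+)}\,ds. \tag{15}$$

If $|F_s(w)|\le\text{const.}\,e^{-\gamma w}$, the Burkholder–Davis–Gundy inequality also gives $\sup_t\mathbb E|\mathcal I[F]_t|^p=O(\varepsilon^{p/2})$ for every $p\ge2$.

**Lemma 3.4** *Let $\tilde m^i\triangleq\bar\psi-\mathcal I[\bar\psi y_i/\tau_i]$. For every compact interval $I\subset(0,T)$ and every $a>0$,*

$$\mathbb E\int_I\Phi(m^i-\tilde m^i)\,dt=o(\varepsilon),\qquad\mathbb E\int_I\big(|m^i-\bar\psi|-a\big)^+dt=o(\varepsilon). \tag{16}$$

Proof: Choose a deterministic Lipschitz function $\chi$ with $1_I\le\chi\le1$ and with support in a compact interval $I'\subset(0,T)$. Fix $\delta>0$. Below, the symbols $O$ and $o$ may depend on $\delta$, but 'const.' does not.

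1. *A feasible approximation.* The vectors $(y_i+\Lambda_iv_i)_i$ range over a compact subset of $\mathcal U$. Hence there is a process $x=(x_i)$, with values in a fixed finite set of bounded, compactly supported families summing to zero, such that
$$\hat y_i\triangleq-\Lambda_iv_i+k_i*x_i\qquad\text{satisfies}\qquad\|\hat y_i-y_i\|_{L^2(\mathbb R_+)}\le\delta$$
everywhere. Put
$$\hat c^i\triangleq\bar c^i+1_A\,\mathcal I[x_i],\qquad A\triangleq\{\max_j|\mathcal I[x_j]|\le c_-\}.$$
This allocation is feasible, and $\hat c^i\ge c_-$. The moment bounds give $\|1_{A^c}\mathcal I[x_i]\|_4=O(\varepsilon)$.

   Integration by parts and the stochastic Fubini theorem yield
$$\mathcal K_i\bar c^i(t)-\bar c^i_t=-\Lambda_i(t/\varepsilon)\,\bar c^i_0-\int_0^t\Lambda_i\Big(\frac{t-s}\varepsilon\Big)d\bar c^i_s,\qquad\mathcal K_i\mathcal I[x_i]=\mathcal I[k_i*x_i].$$
Since the drift of $\bar c^i$ is bounded, $\hat Y^i-\bar c^i=\mathcal I[\hat y_i]+O(\varepsilon)$ in $L^4(\Omega\times I')$. With $g\triangleq\bar\psi/\tau_i$, Taylor's formula gives
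$$\hat m^i=\bar\psi-g\,\mathcal I[\hat y_i]+O(\varepsilon)\ \text{ in }L^2(\Omega\times I'),\qquad\mathbb E\int_{I'}|\hat m^i-\bar\psi|^4dt=O(\varepsilon^2). \tag{17}$$

   Next, $g\,\mathcal I[\hat y_i]=\mathcal I[g\hat y_i]+o(\sqrt\varepsilon)$ in $L^2(\Omega\times I')$. Indeed, times $s<t-\sqrt\varepsilon$ contribute exponentially little to either side. On $[t-\sqrt\varepsilon,t]$ we may replace $g$ by $g_{t-\sqrt\varepsilon}$ on both sides at a cost $O(\varepsilon^{3/4})$, because $g$ is a Lipschitz function of regular processes. Together with (15), this shows
$$\mathbb E\int\chi\,|\hat m^i-\tilde m^i|^2\le\text{const.}\,\delta^2\varepsilon+o(\varepsilon). \tag{18}$$

2. *The approximate gradients almost agree.* Let $b$ denote the drift of $\bar\psi$. On $I'$, and up to errors that are exponentially small in $L^2$, Fubini's theorem and (11) give
$$\mathcal K_i^*\tilde m^i=\bar\psi-\mathcal I[\bar\psi Q]+\varepsilon b^i,\qquad b^i_t\triangleq\mathbb E_t\int_t^T\frac1\varepsilon\Lambda_i\Big(\frac{w-t}\varepsilon\Big)b_w\,dw .$$
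The first two terms do not depend on $i$, and $b^i$ converges strongly in $L^2$. The processes $z^i\triangleq\hat c^i-c^i$ are uniformly bounded and, by Lemma 3.3, tend weakly to zero. Using (13), we conclude that
$$\sum_i\mathbb E\int\chi\,z^i\,\mathcal K_i^*(m^i-\tilde m^i)\le o(\varepsilon). \tag{19}$$

3. *Comparison.* We have $\hat Y^i-Y^i=\mathcal K_iz^i$ and $|\chi\mathcal K_iz^i-\mathcal K_i(\chi z^i)|\le\text{const.}\,\varepsilon$. Moreover $\|m^i-\tilde m^i\|_1\to0$ by Lemma 3.3 and (15). So (19) implies
$$\sum_i\mathbb E\int\chi\,(m^i-\tilde m^i)(\hat Y^i-Y^i)\le o(\varepsilon).$$
Split $m^i-\tilde m^i=(m^i-\hat m^i)+(\hat m^i-\tilde m^i)$. Apply (14) to the first part, and Young's inequality with (18) to the second. The result is
$$\sum_i\mathbb E\int\chi\,\Phi(m^i-\hat m^i)\le\text{const.}\,\delta^2\varepsilon+o(\varepsilon). \tag{20}$$

   By (18), the same bound holds with $\tilde m^i$ in place of $\hat m^i$. As $\tilde m^i$ does not depend on $\delta$, the first claim follows. For the second, note that $(|x+x'|-a)^+$ is at most a multiple of $\Phi(x)+|x'|^4$, with a factor depending only on $a$. Now use (20) and (17), and let $\delta\downarrow0$. □

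The last lemma is an exact identity, valid for every $\varepsilon$. For $w\ge t$, let
$$P^i_t(w)\triangleq\eta_i(w/\varepsilon)+\int_0^tk_i^\varepsilon(w-s)\,c^i_s\,ds$$
be the satisfaction at time $w$ that remains from the period before $t$. Define
$$J^i_t\triangleq-\mathbb E_t\int_t^T\partial_wP^i_t(w)\,m^i_w\,dw,\qquad H\triangleq\sum_i\big(\lambda_i^\varepsilon\xi^iu_i(Y^i)-J^i\big)+e\psi .$$
The process $H$ plays the role of the planner's Hamiltonian.

**Lemma 3.5** *There is a continuous local martingale $N$ such that, on $[0,T)$,*

$$dH=\sum_i\lambda_i^\varepsilon u_i(Y^i)\,d\xi^i+\psi\,de-\psi\,\theta\cdot\sigma\,dt+e\psi\,dS+dN. \tag{21}$$

Proof: The paths of $Y^i$ are absolutely continuous, with $\dot Y^i_t=k_i^\varepsilon(0)c^i_t+\partial_wP^i_t(t)$. The pathwise derivative of $-\int_t^T\partial_wP^i_t(w)m^i_w\,dw$ is
$$\partial_wP^i_t(t)\,m^i_t-c^i_t\int_t^T(k_i^\varepsilon)'(w-t)\,m^i_w\,dw .$$
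By (2), its conditional expectation is $m^i_t\dot Y^i_t-c^i_tR^i_t$, and this is the drift of $J^i$. Hence, up to a martingale,
$$d\big(\lambda_i^\varepsilon\xi^iu_i(Y^i)-J^i\big)=\lambda_i^\varepsilon u_i(Y^i)\,d\xi^i+c^iR^i\,dt .$$
By (4) and (7), $\sum_ic^iR^i=er\psi$. Adding $d(e\psi)$, computed from (6), cancels this term and gives (21). □

**Proof of Theorem 3.2** By Lemma 3.3, each $G^i-\bar\psi$ tends to zero in $L^1$, and so does $\psi-\bar\psi$. As $c^i-\bar c^i\to0$ weakly, the budget equations pass to the limit. Together with the first order conditions for $\bar c$, this shows that the limit is a time–additive equilibrium.

Fix a compact interval $I\subset(0,T)$ containing $[t_1,t_2]$ in its interior. Below, 'uniformly' means uniformly on $[t_1,t_2]$ in probability.

1. We prove (i). Put
$$\Xi\triangleq\sum_i\sup_{t_1\le t\le t_2}\int_t^T\frac1\varepsilon e^{-\gamma(w-t)/\varepsilon}\,|m^i_w-\bar\psi_t|\,dw .$$
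Then $\mathbb E\,\Xi\to0$. Indeed, times $w\notin I$ contribute exponentially little, because $\|m^i\|_1$ is bounded. For $w\in I$, estimate
$$|m^i_w-\bar\psi_t|\le a+(|m^i_w-\bar\psi_w|-a)^++|\bar\psi_w-\bar\psi_t|,$$
use (16) and the continuity of $\bar\psi$, and let $a\downarrow0$. By Doob's maximal inequality, $\mathbb E_t\Xi\to0$ uniformly.

   Both $k_i^\varepsilon(w-t)$ and $-\partial_wP^i_t(w)$ are bounded in absolute value by $\text{const.}\,\varepsilon^{-1}e^{-\gamma(w-t)/\varepsilon}$. Up to exponentially small errors, their integrals over $[t,T]$ are $1$ and $Y^i_t$, respectively. Therefore
$$G^i-\bar\psi\to0\quad\text{and}\quad J^i-Y^i\bar\psi\to0\quad\text{uniformly}. \tag{22}$$
In particular, $\psi-\bar\psi\to0$ uniformly.

   For $Y^i$, note that $|\dot Y^i|\le M/\varepsilon$ for some constant $M$. Suppose that $|Y^i_t-\bar c^i_t|>3a$ for some $t\in[t_1,t_2]$. Then $|Y^i-\bar c^i|>a$ on $[t,t+a\varepsilon/M]$, unless $\bar c^i$ oscillates by more than $a$ on an interval of this length, which has vanishing probability. On that interval we then have $|m^i-\bar\psi|\ge2a'$, where $a'>0$ depends only on $a$. This forces $\int_I(|m^i-\bar\psi|-a')^+dt\ge aa'\varepsilon/M$, an event whose probability tends to zero by (16).

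2. We prove (ii). Split $h\triangleq m^i-\tilde m^i$ into $h'\triangleq h1_I1_{\{|h|\le1\}}$ and $h''\triangleq h-h'$. By (3), (16) and the boundedness of $\|h\|_1$,
$$\|Z_i[h']\|_2\to0,\qquad\mathbb E\Big|\int_{t_1}^{t_2}Z_i[h'']\cdot dB\Big|\to0 .$$
The second limit makes the continuous martingale $\int_{t_1}^\cdot Z_i[h'']\cdot dB$ tend to zero uniformly, so its quadratic variation tends to zero in probability. Hence $\int_{t_1}^{t_2}|Z^i-Z_i[\tilde m^i]|^2dt\to0$ in probability.

   Let $\nu$ be the martingale representation kernel of the drift $b$ of $\bar\psi$. By (2) and (11), up to exponentially small errors in $L^2(\Omega\times I)$,
$$Z_i[\tilde m^i]_t=-\bar\psi_t\bar\theta_t+\int_t^T\Lambda_i\Big(\frac{w-t}\varepsilon\Big)\nu(t,w)\,dw-\bar\psi_tq_t .$$
The middle term is $O(\sqrt\varepsilon)$ in $L^2$, by the Cauchy–Schwarz inequality. So all the $Z^i$ have the same limit $-\bar\psi(\bar\theta+q)$. By (7), $-\theta\psi$ equals one of the $Z^i$ a.e., and (ii) follows from (i).

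3. We prove (iii). Let $\bar H\triangleq\sum_i\lambda_i^\varepsilon\xi^iu_i(\bar c^i)$. By (i), (22) and $\sum_i\bar c^i=e$, we have $H-\bar H\to0$ uniformly. The second order terms in Itô's formula for $\bar H$ add up to $\bar\psi\sum_i(\zeta_i\cdot v_i-|v_i|^2/(2\tau_i))\,dt$. By (9) and (12), this means
$$d\bar H=\sum_i\lambda_i^\varepsilon u_i(\bar c^i)\,d\xi^i+\bar\psi\,de-\bar\psi(\bar\theta+q)\cdot\sigma\,dt+\bar\psi\kappa\,dt .$$
Subtract this from (21). By (i) and (ii), the first three terms cancel in the limit, and therefore
$$X_t\triangleq\int_{t_1}^te\psi\,dS-\int_{t_1}^t\bar\psi\kappa\,ds+N_t-N_{t_1}\to0\quad\text{uniformly}.$$

   It remains to remove the martingale. Let $M$ bound $\int_0^T\bar\psi\kappa\,ds$, and let $\varsigma$ be the first time in $[t_1,t_2]$ at which $|X|$ reaches $\delta\le1$, or $t_2$ if there is none. Since $S$ is nondecreasing, localization gives $\mathbb E\int_{t_1}^\varsigma e\psi\,dS\le1+M$. Itô's formula for $X^2$ then yields
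$$\mathbb E\big[\langle N\rangle_\varsigma-\langle N\rangle_{t_1}\big]\le\delta^2+2\delta(1+2M).$$
As $\mathbb P[\varsigma<t_2]\to0$ and $\delta$ is arbitrary, $N-N_{t_1}\to0$ uniformly.

   Thus the distribution functions of $e\psi\,dS$ converge uniformly to that of $\bar\psi\kappa\,dt$. By (i), $1/(e\psi)$ converges uniformly to the continuous process $1/(e\bar\psi)$. Integrating along almost surely convergent subsequences gives (iii). □

## 3.3 Consequences for Asset Prices

**Corollary 3.6** *In the situation of Theorem 3.2, assume common beliefs. Then there is a function $\alpha=\alpha(\tau_1,\dots,\tau_n)\ge1/2$, determined by the kernels, such that the limits in (ii) and (iii) are given by*

$$\bar\theta+q=\alpha\,\frac\sigma\tau,\qquad\frac\kappa e=\Big(\alpha-\frac12\Big)\frac{|\sigma|^2}{e\,\tau}.$$

*In particular, the limiting premium on a claim with the same relative volatility $\sigma/e$ as the endowment is*

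$$\frac\sigma e\cdot(\bar\theta+q)=\frac12\,\frac\sigma e\cdot\bar\theta+\frac\kappa e .$$

*If the equilibria of the sequence have short rates, then $\theta$ converges to $\bar\theta/2$.*

Proof: Here $v_i=\tau_i\bar\theta$ and $\sigma=\tau\bar\theta$. Problem (10) splits into $d$ scalar problems that differ only by the coordinates of $\bar\theta$. So $q=(\alpha-1)\bar\theta$ for a scalar $\alpha$ that does not depend on $\bar\theta$. Now (12) reads $\kappa=(\alpha-\frac12)\tau|\bar\theta|^2$, and Lemma 3.1 gives $\alpha\ge1/2$. If $S\equiv0$ along the sequence, then $\kappa=0$ a.e., and so $\alpha\bar\theta=\bar\theta/2$. □

**Corollary 3.7** *In the situation of Theorem 3.2, the money market account $\exp(\int_{t_1}^tr\,ds-S_t+S_{t_1})$ converges, uniformly on $[t_1,t_2]$ in probability, to the solution of*

$$dA=A\big(\bar r\,dt-q\cdot(dB+\bar\theta\,dt)\big),\qquad A_{t_1}=1 .$$

Proof: By (6), the account equals
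$$\frac{\psi_{t_1}}{\psi_t}\exp\Big(-\int_{t_1}^t\theta\cdot dB-\frac12\int_{t_1}^t|\theta|^2ds\Big).$$
Apply (i), (ii) and Itô's formula. □

Rolling over the locally riskless asset therefore produces, in the limit, a portfolio with volatility $-q$. This explains how state prices can converge to the classical ones while risk premia do not.

**Corollary 3.8** *Suppose that, in every equilibrium of the time–additive economy, $\kappa>0$ on a set of positive measure. Then, for all sufficiently small $\varepsilon$, no equilibrium has a short rate. Equivalently, no equilibrium price is the sum of a local martingale and an absolutely continuous process on $[0,T)$.*

Proof: Otherwise there are equilibria with $S\equiv0$ along a sequence $\varepsilon\downarrow0$. Along a subsequence their weights converge, and Theorem 3.2 (iii) gives $\kappa=0$ a.e. in the limiting equilibrium. □

**Remark 3.9** *By Lemma 3.1 (ii) and (9), for given risk tolerances and given $\sigma$, at most one configuration of the differences $\zeta_i-\zeta_j$ makes $\kappa$ vanish. This holds for arbitrary kernels. In this sense, the short rate is exceptional as soon as there are two agents.*

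# 4 Case Studies

## 4.1 A Common Memory Kernel

**Theorem 4.1** *Suppose that all agents have the same kernel $k$, and put $\bar\zeta\triangleq\sum_i\tau_i\zeta_i/\tau$. Then*

$$q=-\frac\sigma{2\tau},\qquad\kappa=\frac12\sum_i\tau_i\,|\zeta_i-\bar\zeta|^2 .$$

*If $\zeta_i\ne\zeta_j$ on a set of positive measure for some $i$ and $j$, then for all sufficiently small $\varepsilon$ no equilibrium has a short rate.*

Proof: The components of every element of $\mathcal U$ sum to zero, so $\sum_iy_i=-\Lambda\sigma$. Multiplying (11) at $s=0$ by $\tau_i$ and summing gives
$$\tau q=-\sigma\int_0^\infty k\Lambda\,dw=-\frac\sigma2 .$$
Hence $2\kappa=\sum_i|v_i|^2/\tau_i-|\sigma|^2/\tau$, which equals the stated variance by (9). The last claim follows from Corollary 3.8. □

The limiting market price of risk is thus $\sigma/(2\tau)-\bar\zeta$, instead of $\sigma/\tau-\bar\zeta$. The part due to endowment risk is halved, and the part due to beliefs is unchanged. The shape of the kernel plays no role.

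## 4.2 Exponential Kernels

Now let $k_i(t)=\beta_ie^{-\beta_it}$, the kernels for which Hindy and Huang (1993) and Bank and Riedel (2001a) solve the individual's problem. Put
$$a_p\triangleq\sum_i\tau_i\beta_i^{-p}\quad(p=0,1,2),\qquad\rho\triangleq\frac{a_1}{\sqrt{a_0a_2}} .$$
By the Cauchy–Schwarz inequality, $0<\rho\le1$, with equality if and only if all $\beta_i$ coincide.

**Theorem 4.2** *For exponential kernels,*

$$q=-\frac{\sum_iv_i/\beta_i}{a_1+\sqrt{a_0a_2}}. \tag{23}$$

*Under common beliefs, this gives*

$$\bar\theta+q=\frac1{1+\rho}\,\frac\sigma\tau,\qquad\kappa=\frac{1-\rho}{1+\rho}\,\frac{|\sigma|^2}{2\tau}.$$

*If, in addition, the $\beta_i$ are not all equal and $\sigma$ does not vanish a.e., then for all sufficiently small $\varepsilon$ no equilibrium has a short rate.*

Proof: Define $q$ by (23), let $\beta_*\triangleq\sqrt{a_0/a_2}$, and put
$$y_i(w)\triangleq\tau_i\Big(1+\frac{\beta_*}{\beta_i}\Big)e^{-\beta_*w}\,q .$$
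Then (11) equals $e^{-\beta_*s}q$ for every $i$. By Lemma 3.1, it remains to check that $y$ is admissible. We have $y_i=-\Lambda_iv_i+k_i*x_i$ for the measures
$$x_i(dw)=\frac{y_i(0)+v_i}{\beta_i}\,\delta_0(dw)+\tau_i\Big(1-\frac{\beta_*^2}{\beta_i^2}\Big)e^{-\beta_*w}\,q\,dw .$$
The densities sum to zero by the choice of $\beta_*$, and the point masses sum to zero by (23). Truncating the densities and spreading the point masses over a short interval shows that $(k_i*x_i)_i\in\mathcal U$.

Under common beliefs $v_i=\tau_i\sigma/\tau$, so $q=-\frac\rho{1+\rho}\frac\sigma\tau$. The remaining claims follow from (12) and Corollary 3.8. □

We close by describing the consumption pattern behind this result. No limit is needed here.

**Proposition 4.3** *Assume common beliefs and exponential kernels with pairwise distinct $\beta_i$. Then, for every $\varepsilon$ and in every equilibrium, a single agent consumes the whole endowment a.e. on $\{\theta\ne0\}$.*

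Proof: By (2), $R^i=(\beta_i/\varepsilon)(m^i-G^i)$. Under common beliefs $m^i$ has finite variation, so $R^i$ is an Itô process with volatility $-\beta_iZ^i/\varepsilon$. By (4) and (7), a.e. on $\{c^i>0,\,c^j>0\}$ we have $R^i=R^j$ and $Z^i=Z^j=-\theta\psi$. The volatilities of $R^i$ and $R^j$ must agree a.e. on this set. Hence $(\beta_i-\beta_j)\theta=0$ there. □

So, as long as risk is priced, agents with different exponential memories consume in turn. Each receives his time–additive share only as a local average. By the proof of Theorem 2.3, singular interest accrues only at times when two agents' weighted marginal utilities are tied, and Theorem 4.2 gives its limiting amount.
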